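\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A short proof of the phase transition\\ in a voting model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-candidate voting model of Hisakado and Mori, a voter copies a
random earlier vote with probability $p$, and otherwise votes independently
with bias $q$. We give a short, self-contained proof of its phase transition,
with corrected prefactors. Unless the process is deterministic, the variance
of the count among $n$ votes grows like $n$, $n\log n$ or $n^{2p}$ according
as $p<1/2$, $p=1/2$ or $p>1/2$ when $0<q<1$, and like $n^{2p}$ for every $p$
when $q=0$ or $1$. The count is asymptotically Gaussian when $0<q<1$ and
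$p\le1/2$. It is also asymptotically Gaussian, for any $p$ and $q$, when the
number of initial votes grows in proportion to $n$, the variance diverges, and
the initial count is non-random or asymptotically Gaussian. Both Gaussian laws
follow from one inequality: the error created by a vote is at most the variance
that it adds.
\end{abstract}

\section{Introduction}

In Keynes's beauty contest the prize goes to those who agree with the crowd,
so an entrant has good reason to imitate.\cite{Keynes} Hisakado and Mori
modelled this by a sequence of voters, some independent and some
copycats.\cite{HM} Their main result is that the model has three phases. The
voting rate converges at the binomial speed when copycats are a minority, more
slowly by a logarithm when they are exactly half, and more slowly by a power
when they are a majority. The transition disappears when the independent voters
are unanimous. Their derivation replaces the model by a diffusion with a
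Gaussian law, in the limit of many initial votes.

The same process has been studied under other names. With one initial vote it
includes the correlated Bernoulli process \cite{DF} and the positively
reinforced cases of the elephant random walk \cite{ST} and of the minimal
random walk.\cite{HKL} For unbiased voters, Sch\"utz and Trimper obtained the
variance from a short recursion for the second moment.\cite{ST} With bias the
raw second moment is cumbersome, and Miyazaki and Takei used percolation on
random recursive trees instead.\cite{MT} For general urns, the variance has
been computed from martingale decompositions.\cite{Janson,SM}

The Gaussian law is the harder part. For $p\le1/2$ the usual proof establishes
a law of large numbers for the conditional variances, checks Lindeberg's
condition, and invokes the martingale central limit
theorem.\cite{Heyde,CGS,Bercu,CGL} Other proofs quote limit theorems for
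urns,\cite{BB} determine the asymptotics of all
moments,\cite{Freedman,Vish} or study the roots of associated
polynomials.\cite{MuT} The limit of many initial votes has been treated
separately, for general balanced urns, through a branching process.\cite{Dean}

Here we prove the three phases and both Gaussian laws together, using only the
first two moments of the count. The outside tools are Euler's limit formula for
the gamma function, Taylor's formula, the Cauchy--Schwarz inequality and
L\'evy's continuity theorem. The main simplification is the lemma of section 4.
It bounds the distance to a Gaussian process by the increments of the variance,
and it takes the place of the law of large numbers, the martingale limit theorem
and the branching process.

The limit theorems themselves are known, and several ingredients are borrowed.
The variance recursion is the centred form of that in \cite{ST}; a closed
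recursion of the same kind, for a rescaled martingale, appears in \cite{SM}.
Replacing one step at a time by a Gaussian step is Lindeberg's
idea.\cite{Lindeberg} Measuring the difference of characteristic functions
against a power of the argument is familiar from kinetic theory.\cite{GTW} The
related Zolotarev distances have been applied to urns \cite{KN} and to the
elephant random walk,\cite{DFHM} and these two works are the closest in method.
We have not seen the bound by variance increments elsewhere.

Section 2 defines the model and states the theorem. Section 3 rederives the
exact solution for unanimous independent voters. Section 4, which does not
depend on section 3, contains the proof of the theorem, and section 5
concludes. Two routine computations are placed in the appendices.

\section{Model}

Two candidates $C_0$ and $C_1$ start with $c_0$ and $c_1$ votes. The total
$c=c_0+c_1>0$ is non-random, while $c_0\in[0,c]$ may be random. Fix
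$p,q\in[0,1]$. With probability $p$ the next voter is a copycat, who chooses a
candidate with probability proportional to that candidate's votes. Otherwise
the voter is independent, and chooses $C_0$ with probability $1-q$.

We index time by the total number of votes $n=c,c+1,\dots$; the time $t$ of
\cite{HM} is $n-c+1$. Let $S_n$ be the number of votes for $C_0$, so that
$S_c=c_0$, and let $B_n=S_{n+1}-S_n\in\{0,1\}$. Given the history
$\mathcal F_n$ up to time $n$, the probability that $B_n=1$ is
\begin{equation}
\pi_n=(1-p)(1-q)+\frac{p}{n}S_n .
\label{pi}
\end{equation}
We write
\[
m_n=\E\pi_n,\qquad d_n=\E S_n-(1-q)n,\qquad Y_n=S_n-\E S_n,\qquad
v_n=\Var S_n .
\]
With $(z)_j=z(z+1)\cdots(z+j-1)$, put
\[
g_n(\alpha)=\prod_{k=c}^{n-1}\Bigl(1+\frac{\alpha}{k}\Bigr)
=\frac{(c+\alpha)_{n-c}}{(c)_{n-c}} .
\]
For fixed $c$ and $\alpha\ge0$, Euler's formula
$(z)_j\sim j!\,j^{z-1}/\Gamma(z)$ gives
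\begin{equation}
g_n(\alpha)\sim\frac{\Gamma(c)}{\Gamma(c+\alpha)}\,n^{\alpha}
\qquad(n\to\infty).
\label{g}
\end{equation}

\begin{theorem}
In (a)--(c) the initial condition is fixed and $n\to\infty$.
\begin{enumerate}
\item[(a)] $\E S_n=(1-q)n+d_c\,g_n(p)$. If $p<1$, the voting rate $S_n/n$
converges to $1-q$ in mean square.

\item[(b)] If $0<q<1$, then
\[
\begin{array}{ll}
v_n\sim\dfrac{q(1-q)}{1-2p}\,n & \text{if } p<1/2,\\[3mm]
v_n\sim q(1-q)\,n\log n & \text{if } p=1/2,\\[2mm]
v_n/n^{2p}\to K & \text{if } p>1/2.
\end{array}
\]

\item[(c)] If $q=0$ or $1$, then $v_n/n^{2p}\to K$ for every $p$. Here and in
(b) the constant $K$ is finite, and it is positive unless every $S_n$ is
non-random.

\item[(d)] $Y_n/\sqrt{v_n}$ converges in law to $N(0,1)$ in each of the
following limits.
\begin{enumerate}
\item[(i)] The initial condition is fixed, $n\to\infty$, $0<q<1$ and
$p\le1/2$.
\item[(ii)] $c\to\infty$, $n/c$ stays bounded and $v_n\to\infty$, and either
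$c_0$ is non-random or $Y_c/\sqrt{v_c}$ converges in law to $N(0,1)$.
\end{enumerate}

\item[(e)] Fix $\tau\ge0$, and put $n=c+\lfloor c\tau\rfloor$ and
$X_\tau=(2S_n-n)/c$. If $c\to\infty$ and $\E X_0\to x_0$, then
\begin{align*}
\E X_\tau&\to x_\tau:=(x_0+2q-1)(1+\tau)^p+(1-2q)(1+\tau),\\
\Var X_\tau&=(1+o(1))(1+\tau)^{2p}\Var X_0\\
&\qquad+\frac1c\int_0^\tau\Bigl(\frac{1+\tau}{1+r}\Bigr)^{2p}
(1-\dot x_r^{\,2})\,\mathrm dr+o(1/c),
\end{align*}
where $\dot x_r=\mathrm dx_r/\mathrm dr$. In particular, the condition
$v_n\to\infty$ of (d)(ii) holds if $\tau>0$ and $|\dot x_0|<1$.
\end{enumerate}
\end{theorem}

Dividing (b) by $n^2$ gives the three speeds $n^{-1}$, $n^{-1}\log n$ and
$n^{2p-2}$ found in \cite{HM}. Parts (d)(ii) and (e) give the Gaussian law of
their continuous limit. The value of $K$ is computed in Appendix A.

The prefactors differ from those printed in \cite{HM} in two ways. First, that
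paper has $1$ in place of $1-\dot x_r^{\,2}$, because its Appendix C uses the
second moment of a step in place of its variance. The binomial case $p=0$,
where $1-\dot x_r^{\,2}=4q(1-q)$, shows that the correction is necessary. The
formulas agree when $q=1/2$ and $x_0=0$. Second, for $q=0,1$ that paper keeps
only the initial variance, whereas later votes also contribute to $K$. Neither
correction changes an exponent or the critical point.

\section{Exact solution for unanimous independent voters}

Let $q=1$ and let $c_0>0$ be non-random. The case $q=0$ follows by exchanging
the candidates. For real $r$, put $h_r(j)=(c_0+r)_j/(c_0)_j$. If $S_n=c_0+j$, a
vote for $C_0$ has probability $p(c_0+j)/n$ and increases $h_r$ by
$r\,h_r(j)/(c_0+j)$. Each step therefore multiplies the expectation of $h_r$ by
$1+rp/n$, and
\begin{equation}
\E\,h_r(S_n-c_0)=g_n(rp).
\label{h}
\end{equation}

If $r$ is a positive integer, then $h_r(j)=(c_0+j)_r/(c_0)_r$, so
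\[
\E\,(S_n)_r=(c_0)_r\,g_n(rp).
\]
Hence the $r$th moment of $S_n$ has order $n^{rp}$.

If $r=-c_0-l$ with $l=0,1,\dots$, then
$h_r(j)=(-1)^j\binom lj\,j!/(c_0)_j$. The triangular matrix with entries
$(-1)^j\binom lj$ is its own inverse, so (\ref{h}) gives
\[
\mathrm P(S_n=c_0+j)=\frac{(c_0)_j}{j!}\sum_{l=0}^{j}(-1)^l\binom jl\,
g_n\bigl(-(c_0+l)p\bigr).
\]
This is the distribution obtained in \cite{HM}. The functions $h_r$ with these
negative $r$ are the multipliers of their Appendix A. Positive $r$ gives the
rising factorial moments commonly used for urns; for $c=c_0=1$, compare
\cite{MT}.

\section{Asymptotic behaviour}

We return to general $q$ and general initial conditions.

\paragraph{Mean and variance.}
By (\ref{pi}), $m_n=1-q+pd_n/n$. Since $\E S_{n+1}=\E S_n+m_n$, we get
$d_{n+1}=(1+p/n)d_n$. Therefore
\begin{equation}
d_n=d_c\,g_n(p),\qquad m_n=1-q+\frac{p\,d_c\,g_n(p)}{n}=1-q+O(n^{p-1}).
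\label{mean}
\end{equation}
Without any conditioning, $B_n$ is a Bernoulli variable with mean $m_n$.
Moreover, $\Cov(S_n,B_n)=\Cov(S_n,\pi_n)=pv_n/n$. Thus
\begin{equation}
v_{n+1}=\Bigl(1+\frac{2p}{n}\Bigr)v_n+m_n(1-m_n),
\label{rec}
\end{equation}
that is,
\begin{equation}
\frac{v_n}{g_n(2p)}=v_c+\sum_{k=c}^{n-1}\frac{m_k(1-m_k)}{g_{k+1}(2p)} .
\label{sum}
\end{equation}
The phase is decided by whether this series converges.

If $0<q<1$ and $p\le1/2$, then $m_k(1-m_k)\to q(1-q)$. By (\ref{g}) the series
diverges, and
\[
v_n\sim q(1-q)\,n^{2p}\sum_{k=c}^{n-1}k^{-2p}.
\]
This gives the first two lines of (b).

In every other case the series converges. If $p>1/2$, its terms are
$O(k^{-2p})$. If $q=0$ or $1$, then (\ref{mean}) shows that they are
$O(k^{-1-p})$, and that they vanish when $p=0$. Hence $v_n/n^{2p}$ has a finite
limit $K$. As (\ref{sum}) is nondecreasing in $n$, we have $K=0$ only if every
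$v_n$ is zero. This proves (b) and (c). Part (a) follows from (\ref{mean}),
since $d_n=o(n)$ and $v_n=o(n^2)$ when $p<1$. Part (e) is obtained by reading
(\ref{sum}) as a Riemann sum (see Appendix B).

\paragraph{Gaussian law.}
Put $\lambda_n=1+p/n$, $\xi_n=B_n-\pi_n$ and $\sigma_n^2=\E\xi_n^2$. Since
$\pi_n-m_n=pY_n/n$ and $\E[\xi_n\mid\mathcal F_n]=0$,
\begin{equation}
Y_{n+1}=\lambda_nY_n+\xi_n,\qquad v_{n+1}=\lambda_n^2v_n+\sigma_n^2 .
\label{Y}
\end{equation}
Let $N_c,N_{c+1},\dots$ be standard normal variables, independent of each other
and of the votes. We compare $Y_n$ with the process
\[
Z_{n+1}=\lambda_nZ_n+\sigma_nN_n,\qquad Z_c=Y_c .
\]

\begin{lemma}
Define $R_c=0$ and $R_{n+1}=\lambda_n^3R_n+(v_{n+1}-v_n)$. Then, for all $n$
and all real $\theta$,
\[
\bigl|\E e^{i\theta Y_n}-\E e^{i\theta Z_n}\bigr|\le R_n|\theta|^3 .
\]
\end{lemma}

\begin{proof}
The case $n=c$ is trivial. Assume the bound for $n$, and omit the subscript
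$n$. The conditional variance of $\xi$ is $s=\pi(1-\pi)$, and
$\E s=\sigma^2\le1/4$. We have $\E[|\xi|^3\mid\mathcal F]\le s$ and
$\E|\sigma N|^3\le2\sigma^3\le\sigma^2$. Apply
$|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ to $x=\theta\xi$ and to $x=\theta\sigma N$,
conditionally on $\mathcal F$. This gives
\begin{equation}
\bigl|\E e^{i\theta(\lambda Y+\xi)}-\E e^{i\theta(\lambda Y+\sigma N)}\bigr|
\le\frac{\theta^2}{2}\bigl|\E[(e^{i\theta\lambda Y}-1)(s-\sigma^2)]\bigr|
+\frac{\sigma^2}{3}|\theta|^3 ,
\label{swap}
\end{equation}
where the $-1$ could be inserted because $\E(s-\sigma^2)=0$.

Now $|e^{i\theta\lambda Y}-1|\le|\theta|\lambda|Y|$. Also
$|s-m(1-m)|\le|\pi-m|=p|Y|/n$, so $\Var s\le p^2v/n^2$. By the Cauchy--Schwarz
inequality and (\ref{Y}), the right side of (\ref{swap}) is at most
\[
\Bigl(\frac{\lambda p}{2n}\,v+\frac{\sigma^2}{3}\Bigr)|\theta|^3
\le\bigl((\lambda^2-1)v+\sigma^2\bigr)|\theta|^3=(v_{n+1}-v_n)|\theta|^3 .
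\]
Finally, $N$ is independent of $Y$ and $Z$, so the induction hypothesis at
$\lambda\theta$ gives
\[
\bigl|\E e^{i\theta(\lambda Y+\sigma N)}-\E e^{i\theta(\lambda Z+\sigma N)}\bigr|
\le\lambda^3R\,|\theta|^3 .
\]
Adding the two bounds completes the induction.
\end{proof}

We now prove (d). By (\ref{Y}), $\Var Z_n=v_n$. Also, $Z_n$ is $g_n(p)Y_c$ plus
an independent centred normal variable. Put $a=g_n(p)\sqrt{v_c/v_n}\in[0,1]$
and $W=Y_c/\sqrt{v_c}$, with $W=0$ if $v_c=0$. Then $Z_n/\sqrt{v_n}$ has
characteristic function
\[
\E e^{i\theta aW}\cdot e^{-(1-a^2)\theta^2/2}.
\]
This tends to $e^{-\theta^2/2}$ in both limits. In (i), $a\to0$ by (\ref{g})
and (b). In (ii), either $a=0$, or the characteristic function of $W$ converges
to the Gaussian one, uniformly on bounded intervals.

By the lemma at $\theta/\sqrt{v_n}$ and L\'evy's continuity theorem, it remains
to check that
\[
R_n=\sum_{k=c}^{n-1}\Bigl(\frac{g_n(p)}{g_{k+1}(p)}\Bigr)^{3}(v_{k+1}-v_k)
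\]
is $o(v_n^{3/2})$. The increments $v_{k+1}-v_k$ are nonnegative by (\ref{rec}).

In (ii), $g_n(p)/g_{k+1}(p)\le g_n(1)=n/c$. Hence
$R_n\le(n/c)^3v_n=o(v_n^{3/2})$.

In (i), $v_{k+1}-v_k=O(\log(k+2))$ by (\ref{rec}) and (b). With
$\beta=\max(3p,5/4)$, (\ref{g}) gives
\[
R_n=O\Bigl(\sum_{k=c}^{n-1}(n/k)^{\beta}\log(k+2)\Bigr)=O(n^\beta).
\]
If $p<1/2$, then $\beta<3/2$ and $v_n$ has order $n$. If $p=1/2$, then
$\beta=3/2$ and $v_n/n\to\infty$. In both cases $R_n=o(v_n^{3/2})$, and the
theorem is proved.\hfill$\square$

\section{Concluding Remarks}

The proof uses one linear recursion three times. At each vote the bias of the
mean is multiplied by $1+p/n$, the variance by $1+2p/n$, and the bound on the
Gaussian error by $(1+p/n)^3$. The transition at $p=1/2$ is the change from
divergence to convergence of $\sum k^{-2p}$. When the independent voters are
unanimous, the terms gain a factor $k^{p-1}$, the series always converges, and
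there is no transition.

For the variance alone in the unbiased case, the calculation of \cite{ST} is
already as short as ours. Centring keeps it equally short for every bias and
every initial condition, and the lemma then supplies both Gaussian laws.

Some restriction on $p$ in (d)(i) is necessary: at $p=1$, with fixed
$c_0,c_1>0$, the model is P\'olya's urn, whose limit is a beta distribution. We
have treated the law of the count at a single time, which is what the
conclusions of \cite{HM} concern. For convergence of whole paths see
\cite{BB,Dean}, and for optimal rates in the unbiased case see \cite{MuT}.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{}
We compute $K$. Put $\delta_n=pd_n/n$, so that $d_{n+1}=d_n+\delta_n$ and
$m_n=1-q+\delta_n$. Then
\begin{align*}
m_n(1-m_n)&=q(1-q)+(2q-1)\delta_n-\delta_n^2,\\
d_{n+1}^2&=(1+2p/n)d_n^2+\delta_n^2,\\
d_{n+1}&=(1+2p/n)d_n-\delta_n .
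\end{align*}
By (\ref{rec}), the quantity $w_n=v_n+d_n^2+(2q-1)d_n$ therefore satisfies
\[
w_{n+1}=(1+2p/n)w_n+q(1-q).
\]
Let $b=q(1-q)/(2p-1)$ if $p>1/2$, and $b=0$ if $q=0$ or $1$. In either case
$w_n+bn=(w_c+bc)\,g_n(2p)$. For $p>0$, (\ref{g}) and (\ref{mean}) now give
\[
K=\bigl(v_c+d_c^2+(2q-1)d_c+bc\bigr)\frac{\Gamma(c)}{\Gamma(c+2p)}
-\Bigl(\frac{d_c\,\Gamma(c)}{\Gamma(c+p)}\Bigr)^2 .
\]
For $p=0$ and $q=0$ or $1$, (\ref{sum}) gives $K=v_c$.

For example, let $q=1/2$, $d_c=0$ and $p>1/2$. As $\tau\to\infty$,
\[
\Var X_\tau\sim\Bigl(\Var X_0+\frac{1}{c(2p-1)}\Bigr)
\frac{c^{2p}\,\Gamma(c)}{\Gamma(c+2p)}\,\tau^{2p}.
\]
The factor $c^{2p}\Gamma(c)/\Gamma(c+2p)$ tends to $1$ as $c\to\infty$, which
recovers the constant of \cite{HM}.

\section{}
We prove (e). As $c\to\infty$, for fixed $\alpha\ge0$ and uniformly in $k\ge c$,
\[
\log g_k(\alpha)=\sum_{j=c}^{k-1}\Bigl(\frac{\alpha}{j}+O(j^{-2})\Bigr)
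=\alpha\log\frac kc+O(1/c).
\]
Also $2d_c/c=\E X_0+2q-1\to x_0+2q-1$. The exact formulas in (\ref{mean}) then
give $\E X_\tau\to x_\tau$. With $k=c(1+r)$, they also give
$2m_k-1=\dot x_r+o(1)$, uniformly for $0\le r\le\tau$. Hence
$4m_k(1-m_k)=1-\dot x_r^{\,2}+o(1)$. Since $\Var X_\tau=4v_n/c^2$, equation
(\ref{sum}) reads
\[
\Var X_\tau=g_n(2p)\Var X_0
+\frac1c\Bigl[\frac1c\sum_{k=c}^{n-1}\frac{g_n(2p)}{g_{k+1}(2p)}\,
4m_k(1-m_k)\Bigr].
\]
Here $g_n(2p)\to(1+\tau)^{2p}$. Up to $o(1)$, the bracket is a Riemann sum of
mesh $1/c$ for the integral in (e), whose integrand is continuous. If $\tau>0$
and $|\dot x_0|<1$, the integrand is nonnegative and is positive near $r=0$, so
$v_n$ is eventually at least a positive multiple of $c$.

\end{document}
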